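# Secure Degrees of Freedom of Multi-Antenna Integrated Sensing and Communication with Transmitter Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure integrated sensing and communication (ISAC) over a multi-antenna channel with i.i.d. Gaussian fading that is known to both receivers. A transmitter action sets the ranks of the two links and the accuracy with which each link is sensed, both before and after a channel use. The sensing errors decay as powers of the signal-to-noise ratio $P$ and do not depend on the waveform. No degradedness is assumed. We determine the secrecy-distortion regions under partial and full secrecy to within $O(\log\log P)$ bits, and hence their exact degrees of freedom. The converse covers nonlinear and randomized codes. The formula contains the known values for delayed state information, and it settles the case in which only the eavesdropper is sensed. With enough transmit antennas and an accurate delayed echo from the eavesdropper alone, a receiver with $k_1$ antennas obtains exactly $k_1^2/(k_1+k_2)$ secure degrees of freedom against an eavesdropper with $k_2$ antennas.

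## I. Introduction

An ISAC transmitter illuminates targets that may be listening, and it learns about their channels from the reflections. How much secrecy does this knowledge provide, and how accurate must it be?

Günlü, Bloch, Schaefer, and Yener [1] posed the problem as a state-dependent wiretap channel with feedback. Welling, Günlü, and Yener [2] added transmitter actions, which represent choices such as a beam. Both papers give exact regions when the output feedback is perfect and one observation is a physically degraded version of the other. A multi-antenna channel in which each receiver sees a direction that the other misses has no such ordering, and real echoes are noisy. Achievable rates for generalized feedback are given in [3], and the survey [4] names such feedback as an open direction.

At high signal-to-noise ratio, some extreme cases are known from work on delayed channel state information. Yang, Kobayashi, Piantanida, and Shamai [5] found the secure degrees of freedom when both channel matrices are learned perfectly after each use. Lashgari and Avestimehr [6] did so when only the legitimate matrix is learned. For single-antenna receivers, delayed knowledge of either link gives positive secure degrees of freedom [7], and alternating and mixed state information are studied in [8], [9]. To our knowledge, the general case has remained open. So has the basic radar case, in which only an eavesdropper with more antennas than the receiver is sensed.

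We solve the high-power problem for i.i.d. Gaussian fading known to both receivers. Each link has its own rank and two accuracy exponents, one for a prediction and one for an echo. The action controls all of these. The region has three rate constraints and two free parameters per action. For a single action, single-antenna receivers, and at least two transmit antennas, the secure degrees of freedom are
$$\min\Big\{1,\ \alpha_1+\alpha_2,\ \frac{1+\alpha_1+\beta_2}{2},\ \frac{1+\beta_1+\alpha_2}{2},\ \frac{2+\beta_1+\beta_2}{3}\Big\},\tag{1}$$
where link $j$ is predicted with mean squared error of order $P^{-\beta_j}$ and measured afterwards with error of order $P^{-\alpha_j}$.

Our scheme combines known devices: artificial noise [10], retransmission of overheard signals [11], [5], power layering under imperfect state information [12], [13], and keys obtained through feedback [14], [15]. The main contribution is the converse. It counts collisions, as does the aligned images method of Davoodi and Jafar [16], and it minimizes over scales, as is done for projections of fractal measures [17]. The new step is to keep the minimizing scale as a random variable. This shows that in every reliable code the receiver essentially decodes a box containing the whole input sequence, and that below the scale of this box it sees only noise.

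Section II gives the model. Sections III and IV treat partial and full secrecy, respectively. Section V gives an example with two beams. Complete proofs are in the appendices.

## II. Problem Definition

Each action $a$ in a finite set $\mathcal A$ specifies an input dimension $m$, link ranks $1\le k_1\le m$ and $0\le k_2\le m$, and exponents $0\le\beta_j\le\alpha_j\le1$ for $j=1,2$. We suppress their dependence on $a$. Index 1 refers to the legitimate receiver and index 2 to the eavesdropper. Signals are real, and logarithms are to base 2.

The transmitter has independent uniform messages $M=(M_1,M_2)$ and private randomness $\Omega$. Channel use $i\in[1:n]$ proceeds as follows.

1. The transmitter chooses $A_i$. Independent state matrices $S_{j,i}\in\mathbb R^{k_j\times m}$ are drawn with i.i.d. $\mathcal N(0,1)$ entries.
2. The transmitter observes the *predictions* $\tilde Z_{j,i}=P^{\beta_j/2}S_{j,i}+\tilde N_{j,i}$.
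3. It sends $X_i\in\mathbb R^m$, and receiver $j$ observes $Y_{j,i}=S_{j,i}X_i+N_{j,i}$.
4. The transmitter observes the *echoes* $Z_{j,i}=P^{\alpha_j/2}S_{j,i}+N'_{j,i}$.

All noise entries are independent and $\mathcal N(0,1)$. Each choice may depend on $(M,\Omega)$ and on everything the transmitter has observed so far, subject to $\sum_i\mathbb E\|X_i\|^2\le nP$. We write $S_i=(S_{1,i},S_{2,i})$, and likewise $Z_i$ and $\tilde Z_i$. Both receivers know $(A^n,S^n)$.

The minimum mean squared error of the transmitter's estimate of an entry of $S_{j,i}$ is $(1+P^{\alpha_j}+P^{\beta_j})^{-1}$, which is determined by the action. We therefore measure distortion by fixed functions $d_j:\mathcal A\to[0,\infty)$. For example, $d_j=1-\alpha_j$ measures this error on a logarithmic scale.

**Definition 1.** The tuple $(R_1,R_2,D_1,D_2)$ is *achievable under partial secrecy* at power $P$ if every $\delta>0$ admits a code and a decoder $\widehat M(Y_1^n,A^n,S^n)$ such that, for $j=1,2$,
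$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,$$
$$I(M_2;Y_2^n,A^n,S^n)\le\delta,\qquad \tfrac1n\textstyle\sum_i\mathbb E[d_j(A_i)]\le D_j+\delta.$$
The set of these tuples is $\mathcal R(P)$. ◊

**Remark 1.** The messages, actions, and secrecy criterion follow [2], but the side information differs. Here the feedback is a noisy measurement of the states, a prediction is allowed, and both receivers know both states, as in [5].

## III. Multi-Antenna ISAC Under Partial Secrecy

For each action, put
$$\nu_1=\min\{k_1,m-k_2\},\qquad \nu_2=\min\{k_2,m-k_1\},\qquad \mu=\min\{\nu_1,\nu_2\}.$$
Thus $\nu_j$ counts the dimensions seen only by receiver $j$. With $k=\min\{m,k_1+k_2\}$ and $[x]^+=\max\{x,0\}$, we have
$$k=k_1+\nu_2=k_2+\nu_1,\qquad \nu_1=[k_1-k_2]^++\mu.\tag{2}$$
Call $(\lambda,\sigma)$ *admissible* if $0\le\sigma\le\alpha_1$ and $\sigma+\beta_2\le\lambda\le1$. Define
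$$\begin{aligned}
f_1&=k_1-k_1[\sigma-\beta_1]^+,\\
f_2&=\nu_1\lambda-\mu[\lambda-\sigma-\alpha_2]^+,\\
f_3&=k_1-k_2(\lambda-\beta_2)+\nu_2\sigma .
\end{aligned}$$
Let $\mathcal D$ be the union, over distributions $P_A$ and over one admissible pair per action, of the nonnegative tuples $(r_1,r_2,D_1,D_2)$ satisfying
$$r_1+r_2\le\mathbb E[f_1],\qquad r_2\le\min\{\mathbb E[f_2],\mathbb E[f_3]\},\qquad D_j\ge\mathbb E[d_j(A)].\tag{3}$$

**Theorem 1.** For the model of Section II, there is a constant $c$, depending only on $|\mathcal A|$ and the largest $m$, such that the following hold for $L=\frac12\log P\ge2$.

1. If $(r_1,r_2,D_1,D_2)\in\mathcal D$, then $([r_1L-c]^+,[r_2L-c]^+,D_1,D_2)\in\mathcal R(P)$.
2. If $(R_1,R_2,D_1,D_2)\in\mathcal R(P)$, then
$$\Big(\frac{[R_1-c\log L]^+}{L},\frac{[R_2-c\log L]^+}{L},D_1,D_2\Big)\in\mathcal D.$$

In particular, $\mathcal D$ is the exact degrees-of-freedom region.

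*Proof Sketch.* For achievability (Appendix A), the input has three parts.

- Artificial noise has power $P^\sigma$. Its image at the receiver is computed from the first echo and contributes to a key. The room it occupies at the receiver gives $f_1$.
- Fresh symbols have power $P^\lambda$. Their image at the eavesdropper is computed from the second echo and forwarded to the receiver, which reveals almost nothing new. The resulting key rate gives $f_2$.
- A public layer of power $P$ carries the forwarded description. Its capacity gives $f_3$.

For the converse (Appendices B and C), we show that the entropy of a random linear image of the input is essentially the cost of naming a box that contains the input and then naming a point in the image of that box. Applied to the whole block, this identifies a box that the receiver can decode. Its longest side is at most about $P^{\alpha_1/2}$ times its shortest, which limits the noise that can be hidden from the receiver. Three further applications to a single channel use give $f_1$, $f_2$, and $f_3$. ∎

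## IV. Multi-Antenna ISAC Under Full Secrecy

**Definition 2.** The *secrecy-distortion capacity* $C_s(P,D_1,D_2)$ is the largest $R_2$ achievable in Definition 1 when $M_1$ is constant. ◊

**Theorem 2.** For the model of Section II and any feasible $(D_1,D_2)$,
$$C_s(P,D_1,D_2)=\tfrac{r^*}{2}\log P+O(\log\log P),\qquad r^*=\max\,\min_{j\in[1:3]}\mathbb E[f_j].$$
The maximum is over admissible pairs and over $P_A$ with $\mathbb E[d_j(A)]\le D_j$ for $j=1,2$.

*Proof.* Private randomness can replace $M_1$, so this is Theorem 1 with $R_1=0$. ∎

**Corollary 1.** Suppose there is a single action.

1. If $k_1=k_2=1$ and $m\ge2$, then $r^*$ equals (1).
2. If $\alpha_1=0$ and $k_1\le k_2$, then
$$r^*=\nu_1\min\Big\{\alpha_2,\ \frac{k_1+k_2\beta_2}{k}\Big\}.\tag{4}$$
3. If $\beta_1=\beta_2=0$, the extreme echo accuracies give the following values.

| $(\alpha_1,\alpha_2)$ | Sensed links | $r^*$ |
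|---|---|---|
| $(0,0)$ | neither | $[k_1-k_2]^+$ |
| $(1,1)$ | both, as in [5] | $k_1\nu_1k/(\nu_1k+k_1k_2)$ |
| $(1,0)$ | receiver, as in [6] | $k_1\nu_1/(\nu_1+\min\{k_1,k_2\})$ |
| $(0,1)$ | eavesdropper | $k_1\nu_1/k$ |

The proof is in Appendix D.

**Remark 2.** Let $m\ge k_1+k_2$ and $k_2\ge k_1$. Sensing only the receiver gives $k_1/2$, whatever the size of the eavesdropper's array. Sensing only the eavesdropper gives $k_1^2/(k_1+k_2)$, which tends to zero as $k_2$ grows, whereas the upper bound inherited from [5] stays above $k_1/2$. By (4), without prediction the accuracy $\alpha_2=k_1/(k_1+k_2)$ is necessary and sufficient to reach this value.

## V. A Secure ISAC Channel with Two Beams

Let $m=2$, $\beta_1=\beta_2=0$, and $d_j=1-\alpha_j$. A narrow beam has $k_1=k_2=1$ and $(\alpha_1,\alpha_2)=(0,1)$. A wide beam has $k_1=k_2=2$ and $(\alpha_1,\alpha_2)=(1,1)$. Used alone, they give $1/2$ and $0$ secure degrees of freedom, so coding separately for the two beams gives $D_1/2$.

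**Lemma 1.** For this channel, $r^*=\min\{D_1,2/3\}$ for $D_1\in[0,1]$ and $D_2\ge0$.

The proof is in Appendix D. Even without a sensing requirement, it is optimal to spend a third of the time on a beam that has no secure degrees of freedom of its own. That beam forwards what the eavesdropper has already heard.

## References

[1] O. Günlü, M. R. Bloch, R. F. Schaefer, and A. Yener, "Secure integrated sensing and communication," *IEEE J. Sel. Areas Inf. Theory*, 2023.

[2] T. Welling, O. Günlü, and A. Yener, "Transmitter actions for secure integrated sensing and communication," *Proc. IEEE ISIT*, 2024, arXiv:2408.13635.

[3] G. Bassi, P. Piantanida, and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," *IEEE Trans. Inf. Theory*, 2019.

[4] T. Welling, O. Günlü, and A. Yener, "Secure integrated sensing and communication: Information theory offers insights," arXiv:2605.08106, 2026.

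[5] S. Yang, M. Kobayashi, P. Piantanida, and S. Shamai, "Secrecy degrees of freedom of MIMO broadcast channels with delayed CSIT," *IEEE Trans. Inf. Theory*, 2013.

[6] S. Lashgari and A. S. Avestimehr, "Secrecy DoF of blind MIMOME wiretap channel with delayed CSIT," *IEEE Trans. Inf. Forensics Security*, 2018.

[7] S. Yang, P. Piantanida, M. Kobayashi, and S. Shamai, "On the secrecy degrees of freedom of multi-antenna wiretap channels with delayed CSIT," *Proc. IEEE ISIT*, 2011.

[8] P. Mukherjee, R. Tandon, and S. Ulukus, "Secure degrees of freedom region of the two-user MISO broadcast channel with alternating CSIT," *IEEE Trans. Inf. Theory*, 2017.

[9] Z. Wang *et al.*, "Secrecy degrees of freedom of the two-user MISO broadcast channel with mixed CSIT," *Proc. IEEE ITW*, 2015.

[10] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, 2008.

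[11] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[12] S. Yang, M. Kobayashi, D. Gesbert, and X. Yi, "Degrees of freedom of time correlated MISO broadcast channel with delayed CSIT," *IEEE Trans. Inf. Theory*, 2013.

[13] J. Chen and P. Elia, "Toward the performance versus feedback tradeoff for the two-user MISO broadcast channel," *IEEE Trans. Inf. Theory*, 2013.

[14] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," *Electron. Notes Discrete Math.*, 2005.

[15] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," *IEEE Trans. Inf. Theory*, 2015.

[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.

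[17] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, 1997.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

## Appendix A: Achievability Proof of Theorem 1

In all appendices, floors act entrywise, and implied constants depend only on $|\mathcal A|$ and the largest $m$. We use the following standard bounds. An integer vector $V\in\mathbb Z^q$ satisfies
$$H(V)\le\tfrac q2\log(1+\mathbb E\|V\|^2)+O(1),\qquad H(V)=O\big(1+\mathbb E\log(1+\|V\|)\big).$$
A standard Gaussian matrix $T$ with pseudoinverse $T^\dagger$ satisfies $\mathbb E\log(1+\|T\|+\|T^\dagger\|)=O(1)$. Hence, if $T$ has at least as many rows as columns and $\mathbb E\|N\|^2=O(1)$, then rounding $T^\dagger(TV+N)$ gives
$$H(V\mid TV+N,T)=O(1).\tag{5}$$
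No independence is needed in (5).

**Parameters.** By continuity, take $P_A$ rational. Use a periodic action schedule of type $P_A$, and treat one period as a letter in the coding theorems below.

For actions with $k_1<k_2$, replace $\lambda$ by $\min\{\lambda,\sigma+\alpha_2\}$. This preserves admissibility and decreases no $f_j$. Put
$$\xi=\lambda-\beta_2,\qquad \sigma'=[\sigma-\beta_1]^+,\qquad \gamma_0=\max\{\sigma,\lambda-\alpha_2\}\le\xi.$$
Now $f_2=\nu_1\lambda-\nu_2(\gamma_0-\sigma)$ for every action. Let $\gamma=\xi-\theta(\xi-\gamma_0)$, where $\theta\in[0,1]$ is the largest number such that
$$\mathbb E[\nu_2(\xi-\gamma)]\le\mathbb E[k_1-k_1\xi-\nu_1\beta_2].\tag{6}$$
The right side is nonnegative because $\nu_1\le k_1$ and $\lambda\le1$. Either $\theta=1$ or (6) is an equality. Using (2), we obtain
$$\mathbb E[\nu_1\lambda-\nu_2(\gamma-\sigma)]=\min\{\mathbb E[f_2],\mathbb E[f_3]\}.\tag{7}$$

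**Signal.** Let $L'=L-c_1$, with a constant $c_1$ chosen below. We may assume $L'\ge0$. No implied constant depends on $c_1$ until it is chosen.

Let $F_1$ have $\nu_1$ orthonormal columns in $\ker\lfloor\tilde Z_2\rfloor$, and let $F_2$ have $\nu_2$ orthonormal columns in $\ker\lfloor\tilde Z_1\rfloor$. Each is a function of the indicated integer matrix. Let $I_q$ consist of the first $q$ columns of the $m\times m$ identity.

A *layer* with precoder $F$ and levels $[p,q]$ is the signal $2^{\lfloor pL'\rfloor}FW$, where the entries of $W$ are independent and uniform on $[0:2^{\lfloor qL'\rfloor-\lfloor pL'\rfloor}-1]$. Let $X'$ be the sum of five independent layers.

| Symbols | Role | Precoder | Levels |
|---|---|---|---|
| $W_1$ | payload | $F_1$ | $[\xi,\lambda]$ |
| $W_2$ | payload | $I_k$ | $[\gamma,\xi]$ |
| $W_3$ | payload | $I_{k_1}$ | $[\sigma',\gamma]$ |
| $W_4$ | noise | $F_2$ | $[\sigma',\sigma]$ |
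| $W_5$ | noise | $I_k$ | $[0,\sigma']$ |

Let $X''$ be the sum of the two noise layers, and let $Y_j'=S_jX'+N_j$. The input is $X_0+X'$, where $X_0$ is a symbol of a public codeword of power $P/4$. The power constraint holds for large $c_1$.

Say that a vector has *level* $p$ if its root mean square norm is $O(2^{pL'})$. By the choice of precoders, $Y_2'$ has level $\xi$, and $S_1X''$ has level $\sigma'$.

From the echoes, the transmitter computes
$$J_1=\lfloor P^{-\alpha_1/2}Z_1X''\rfloor,\qquad J_2=\text{the first $\nu_2$ entries of }\lfloor2^{-\gamma L'}P^{-\alpha_2/2}Z_2X'\rfloor.$$
Since $\sigma\le\alpha_1$, the error $J_1-S_1X''$ has level 0. Since $\lambda-\alpha_2\le\gamma$, the vector $2^{\gamma L'}J_2$ gives the first $\nu_2$ entries of $S_2X'$ with an error of level $\gamma$. Put
$$J=(J_2,\lfloor\tilde Z_1\rfloor,\lfloor\tilde Z_2\rfloor),\qquad V=(W_1,W_2,W_3,J_1).$$

**Entropies.** For each action, the preceding estimates give
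$$H(J|S)\le\nu_2(\xi-\gamma)L'+O(1),\qquad H(J|Y_2',S)=O(1).\tag{8}$$

Given $(Y_1',J,S)$, apply (5) successively, subtracting each layer once it has been described:

- For $W_1$, use $Y_1'$ and the matrix $S_1F_1$, which is standard Gaussian because $F_1$ is independent of $S_1$.
- For $W_2$, use $(Y_1',J_2)$, which gives a square system with $k_1+\nu_2=k$ equations.
- For $W_3$, use $Y_1'$.

In each step, the interference has level at most the lower endpoint of the layer. The remainder $S_1X''+N_1$ determines $J_1$ up to $O(1)$ bits. Thus
$$H(V|Y_1',J,S)=O(1).\tag{9}$$

Similarly, given $(V,Y_2',J,S)$, subtract the payload layers, recover $W_4$ through $S_2F_2$, and recover $W_5$ from $(J_1,Y_2')$. This gives $H(W_4,W_5|V,Y_2',J,S)=O(1)$. Also,
$$I(W_1,\dots,W_5;Y_2'|S)\le k_2\xi L'+O(1).$$
With (8) and (2), it follows that
$$\begin{aligned}
H(V|Y_2',J,S)&\ge H(W_1,\dots,W_5)-k_2\xi L'-O(1)\\
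&\ge\big(\nu_1\lambda-\nu_2(\gamma-\sigma)\big)L'-O(1).
\end{aligned}\tag{10}$$

Finally, describing $(W_1,\lfloor\tilde Z_2\rfloor)$ first shows that $h(Y_1'|S)\le(\nu_1\beta_2+k_1\xi)L'+O(1)$. For an isotropic Gaussian $X_0$,
$$I(X_0;Y_1|S)\ge h(S_1X_0|S)-h(Y_1'|S)\ge(k_1-k_1\xi-\nu_1\beta_2)L'+c_1-O(1).\tag{11}$$

**Coding.** We use two standard results [18] on i.i.d. copies of a pair $(V,O)$, where $V$ is discrete with finite entropy. Let $\epsilon>0$.

- *Slepian–Wolf coding:* a bin index of rate $H(V|O)+\epsilon$ allows reliable recovery of $V^n$ from $O^n$.
- *Privacy amplification:* for any function $\Phi(V^n)$ of rate $R$, there is a key $K(V^n)$ of rate $[H(V|O)-R-\epsilon]^+$ with $\log|\mathcal K|-H(K|O^n,\Phi)\to0$.

Finite alphabets are not needed. The proofs use only the law of large numbers for $-\log P(V|O)$ and an exponential bound on its lower tail, which holds because this variable is nonnegative.

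After each block of length $n$, the transmitter forms a bin index of $J^n$ for side information $S^n$, and one of $V^n$ for side information $(Y_1'^n,J^n,S^n)$. By (6), (8), (9), and (11), a large enough constant $c_1$ lets the public codeword of the next block carry both indices with vanishing maximal error probability. Its spare rate carries payload bits. The receiver decodes and subtracts the public codewords, and then recovers $J^n$ and $V^n$ in each block.

The payload consists of the spare bits and the symbols $W_1,W_2,W_3$. Adding their rates gives at least $\mathbb E[k_1(1-\sigma')]L-O(1)=\mathbb E[f_1]L-O(1)$.

Let $O_b$ consist of $(Y_2'^n,J^n,S^n)$, the two bin indices, and the spare bits of block $b$. By (7), (9), and (10), each block yields a key $K_b$ of rate at least $\min\{\mathbb E[f_2],\mathbb E[f_3]\}L-O(1)$ with $\log|\mathcal K|-H(K_b|O_b)\to0$. Truncate it to the desired secret rate.

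In blocks $b=2,\dots,b_0$, the payload is $(M_{1,b},M_{2,b}\oplus K_{b-1})$. Blocks $1$ and $b_0+1$ carry uniform dummy payloads. Let $\Xi_b$ collect the payload, noise symbols, states, and all channel and sensing noises of block $b$. Each payload is uniform and independent of the past, so the $\Xi_b$ are independent. Therefore
$$H(M_{2,b}\mid M_{2,b+1}^{b_0},O^{b_0+1})\ge H(M_{2,b}\mid\Xi_b^{b_0+1},O^{b-1})=H(K_{b-1}|O_{b-1}).$$
The eavesdropper's observation is a function of $O^{b_0+1}$. Summing over $b$ shows that the total leakage vanishes as $n\to\infty$ for fixed $b_0$. Taking $b_0$ large proves part 1. ∎

## Appendix B: Entropy of Random Linear Images

A *cell of precision $w$* is a set of matrices $G^\circ+[0,2^{-w})^{g\times m}$. If a random matrix $G$, or a tuple of matrices, lies in a cell determined by $O$, let $\kappa(G|O)$ be the average divergence of its conditional law from the uniform law on that cell. This is the mean log-volume of the cell minus $h(G|O)$, so further conditioning cannot decrease it.

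Let $L\ge2$ be an integer. For $i\in[1:n]$, let $X_i\in[0:2^L-1]^{m_i}$, and let $G_i$ have $g_i\le m_i$ rows and lie in a fixed cell of precision $w_i$ with corner $G_i^\circ$. Let $T_i$ be standard Gaussian matrices with $\rho_i\le m_i$ rows, independent of each other and of $(X^n,G^n)$. Matrices with no rows are allowed.

For $t\in[0:L]^n$, put
$$u_i=[t_i-w_i]^+,\qquad \phi(t)=\sum_i(g_iu_i+\rho_it_i),\qquad B_t(x)=\big(\lfloor2^{-t_i}x_i\rfloor,\lfloor2^{-u_i}G_i^\circ x_i\rfloor\big)_{i=1}^n.$$
A level set of $B_t$ is a *box*. On a box, $x_i$ varies by at most $2^{t_i}$ and $G_ix_i$ by at most $(1+m_i)2^{u_i}$ in each coordinate.

**Lemma 2.** There is a function $t=t(X^n)$ such that $B=(t,B_t(X^n))$ satisfies
$$H(B)+\mathbb E[\phi(t)]\le H\big((\lfloor G_iX_i\rfloor,\lfloor T_iX_i\rfloor)_{i=1}^n\,\big|\,G^n,T^n\big)+2\kappa(G^n|X^n)+O(n\log L).$$

*Proof.* Drop the superscripts $n$. Write $\kappa=\kappa(G|X)$, and let $Y$ be the tuple of images. Let $p$ be the law of $X$, and let $p_t(x)$ be the probability of the box containing $x$. Define
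$$\ell(x)=\min_t\{-\log p_t(x)+\phi(t)\},$$
and let $t(x)$ be the lexicographically first minimizer. Assigning mass $(L+1)^{-n}p(\text{box})$ to each pair of a scale and a box defines a distribution. Hence
$$H(B)+\mathbb E[\phi(t)]\le\mathbb E[\ell(X)]+n\log(L+1).\tag{12}$$

Put $J(x)=\lfloor\ell(x)\rfloor$. Taking $t=0$ shows that $\mathbb E[J]\le H(X)=O(nL)$, so $H(J)=O(\log(nL))$. Let $\pi(x,G,T)$ be the $p$-mass of the points $x'$ that have the same images as $x$ and satisfy $J(x')=J(x)$.

Let $Q$ be the law under which $G$ is uniform on its cells and $T$ is independent and standard Gaussian. We claim that, for a constant $c_2$ and every $x$ in the support of $p$,
$$\mathbb E_Q[2^{J(x)}\pi(x,G,T)]\le(c_2(L+1))^n.\tag{13}$$
Group the points $x'$ by the least integers $t_i\ge0$ with $\|x_i'-x_i\|_\infty<2^{t_i}$. There are $(L+1)^n$ groups, and each has three properties.

- If $t_i\ge1$, some coordinate of $x_i'-x_i$ has size at least $2^{t_i-1}$. A row of $G_i$ therefore gives equal floors with probability at most $4\cdot2^{-u_i}$, and a row of $T_i$ does so with probability at most $2\cdot2^{-t_i}$. These bounds are trivial when $t_i=0$. So $x'$ and $x$ have the same images with probability at most $2^{O(n)-\phi(t)}$.
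- Equal images require $\|G_i^\circ(x_i'-x_i)\|_\infty\le(1+m_i)2^{u_i}$. So the points for which this can happen lie in $2^{O(n)}$ boxes of scale $t$.
- By the definition of $\ell$, a box of scale $t$ containing a point with $J(x')=J(x)$ has mass at most $2^{\phi(t)-J(x)}$.

Multiplying the three bounds proves (13).

The ratio $p(x)/\pi(x,G,T)$ is a conditional distribution on $x$ given $(J,Y,G,T)$, and $I(X;G,T)\le\kappa$. Thus
$$H(J,Y|G,T)=H(X|G,T)-H(X|J,Y,G,T)\ge-\mathbb E[\log\pi]-\kappa.$$
The Donsker–Varadhan inequality and (13) give $\mathbb E[J+\log\pi]\le\kappa+O(n\log L)$. Hence
$$H(Y|G,T)\ge\mathbb E[J]-H(J)-2\kappa-O(n\log L).$$
Together with (12), this proves the lemma. ∎

**Lemma 3.** Let $T$ and $T'$ have $m$ columns and $\rho,\rho'\le m$ rows, with $T$ of full row rank. Suppose that on a set of vectors $x$, the image $Tx$ varies by at most $c_32^p$ and $T'x$ by at most $c_32^q$, where $0\le p\le q$. Then $\lfloor T'x\rfloor$ takes at most
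$$c_4\,2^{\rho'p+\min\{\rho',m-\rho\}(q-p)}$$
values, where $c_4$ is polynomial in $c_3$, $\|T'\|$, and $\|T^\dagger\|$.

*Proof.* Fix $x_0$ in the set. The vector $x-x_0-T^\dagger T(x-x_0)$ lies in $\ker T$. Up to polynomial factors, $T'(x-x_0)$ thus has norm at most $2^q$ and lies within distance $2^p$ of the subspace $T'\ker T$. That subspace has dimension at most $\min\{\rho',m-\rho\}$. Cover this region by balls of radius $2^p$, and cover each ball by unit cubes. ∎

In every use of Lemma 3 below, the matrices are marginally standard Gaussian and $c_3=O(1+\|T'\|)$, so $\mathbb E[\log c_4]=O(1)$.

## Appendix C: Converse Proof of Theorem 1

Round $L$ up to an integer, and fix a code with $\delta\le1/L$.

**Step 1: Discretization.** Put
$$K_i=\lfloor2^{-L}X_i\rfloor,\quad \bar X_i=\lfloor X_i\rfloor-2^LK_i,\quad \bar Y_i=\lfloor S_{1,i}\bar X_i\rfloor,\quad C_0=(A^n,K^n,S^n).$$
Then $\bar X_i\in[0:2^L-1]^m$, and the power constraint gives $H(K^n)=O(n)$.

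The difference $Y_{1,i}-\bar Y_i-2^LS_{1,i}K_i$ equals $N_{1,i}$ plus a term with bounded second moment. Given $A^n$, the noise $N_1^n$ is independent of $(M,X^n,S^n)$. The Gaussian maximum entropy bound therefore gives $I(M;Y_1^n|\bar Y^n,C_0)=O(n)$.

Since $S_i$ is independent of $M$ and the past given $A_i$, we also have $I(M;C_0)\le H(A^n,K^n)=O(n)$. Fano's inequality now gives first $H(M)=O(nL)$, and then
$$H(M|\bar Y^n,C_0)=O(n).\tag{14}$$

**Step 2: Residual uncertainty about the states.** Let $\Gamma_{j,i}$ be the dyadic cell of precision $\lceil\alpha_jL\rceil$ that contains $S_{j,i}$. Let $\tilde\Gamma_{j,i}$ be the one of precision $\lceil\beta_jL\rceil$. For each action, $H(\Gamma_j|Z_j)$ and $H(\tilde\Gamma_j|\tilde Z_j)$ are $O(1)$. The Gaussian posterior variances then give
$$\kappa(S_j|\Gamma_j,Z_j,\tilde Z_j)=O(1),\qquad \kappa(S_j|\tilde\Gamma_j,\tilde Z_j)=O(1),\tag{15}$$
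each relative to the indicated cell.

Let $\Psi=(M,\Omega,Z^n,\tilde Z^n,\Gamma_1^n,\Gamma_2^n)$, which determines $(A^n,X^n)$. Given $\Psi$, the $2n$ state matrices are independent, and each has its single-use posterior law. Thus, relative to $\Gamma_{j,i}$,
$$\kappa(S_{j,i}\mid\Psi,\text{all other state matrices})=O(1).\tag{16}$$
This also holds conditionally on $A_i=a$.

**Step 3: The receiver decodes a box.** Let $\Theta=(A^n,K^n,\Gamma_1^n,\Gamma_2^n)$. Conditionally on $(M,\Theta)$, apply Lemma 2 to $\bar X^n$ with $G_i=S_{1,i}$ and $\rho_i=0$. By (16), its $\kappa$ term is $O(n)$. We obtain scales $t_i^*,u_i^*$ and a box $B^*$, all functions of $\Psi$, with
$$H(B^*|M,\Theta)+\Lambda\le H(\bar Y^n|M,\Theta,S_1^n)+O(n\log L),\qquad \Lambda=\mathbb E\sum_ik_1u_i^*.$$
By (16), $I(\bar X^n;S_2^n|M,\Theta,S_1^n)=O(n)$. We may therefore condition the right side on $S_2^n$ as well. Adding $H(M|C_0)$ and using (14) gives
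$$H(M,B^*|C_0)+\Lambda\le H(\bar Y^n|C_0)+O(n\log L).\tag{17}$$

Discard the digits below the scale of the box by setting
$$X_i'=\lfloor2^{-u_i^*}\bar X_i\rfloor,\quad Y_{j,i}'=\lfloor S_{j,i}X_i'\rfloor,\quad \Sigma=(A^n,K^n,t^*),\quad C=(\Sigma,S^n).$$
Then $H(\Sigma)=O(n\log L)$. Moreover,
$$H(\bar Y^n|Y_1'^n,C)\le\Lambda+O(n),\quad H(Y_1'^n|B^*,C)=O(n),\quad H(Y_2'^n|Y_2^n,C)=O(n).\tag{18}$$
The first bound holds because $\bar Y_i$ is within $O((1+\|S_{1,i}\|)2^{u_i^*})$ of $2^{u_i^*}Y_{1,i}'$. The second holds because the box determines $S_{1,i}\bar X_i$ to within $O(2^{u_i^*})$. The third holds because $2^{-u_i^*}(Y_{2,i}-2^LS_{2,i}K_i)-Y_{2,i}'$ has bounded second moment.

With $V=(M,B^*,Y_1'^n)$, (17) and (18) give
$$H(V|C)\le H(Y_1'^n|C)+O(n\log L).\tag{19}$$
Since $I(M;C)=O(n\log L)$, it follows that
$$H(M)\le H(Y_1'^n|C)-H(Y_1'^n|M,C)+O(n\log L).\tag{20}$$
Secrecy and the last bound in (18) give $H(M_2)\le H(V|Y_2'^n,C)+O(n\log L)$. By (19),
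$$H(M_2)\le H(Y_1'^n|C)-H(Y_2'^n|C)+\sum_iz_i+O(n\log L),\tag{21}$$
where $z_i=H(Y_{2,i}'|Y_2'^{\,i-1},V,C)$.

**Step 4: Three sums.** The variable $\Sigma$ may depend on future states, but its entropy is small. Let $\Pi_i=(M,\Omega,S^{i-1},Z^{i-1},\tilde Z^{i-1})$ and $\iota_i=I(\Sigma;S_i,\tilde Z_i|\Pi_i)$. The chain rule gives $\sum_i\iota_i\le H(\Sigma)$. Define
$$E_i=(Y_2'^{\,i-1},S^{i-1},\Sigma),\qquad W_i=(M,Y_1'^{\,i-1},S^{i-1},\Sigma),\qquad U_i=(E_i,Y_{1,i+1}'^{\,n},S_{i+1}^n).$$
Both $E_i$ and $W_i$ are functions of $(\Pi_i,\Sigma)$, and $S_i$ is independent of $\Pi_i$ given $A_i$. Two applications of the chain rule give
$$\sum_iH(Y_{2,i}'|E_i,S_i)-H(Y_2'^n|C)=\sum_iI(Y_2'^{\,i-1};S_i|S^{i-1},\Sigma)\le\sum_i\iota_i.$$
In the same way, $\sum_iH(Y_{1,i}'|W_i,S_i)-H(Y_1'^n|M,C)\le\sum_i\iota_i$.

We also have $H(Y_{1,i}'|C)\le\mathbb E[k_1(A_i)]L+O(1)$. Finally, the difference $H(Y_1'^n|C)-H(Y_2'^n|C)$ telescopes through the entropies $H(Y_2'^{\,i},Y_{1,i+1}'^{\,n}|C)$. Thus (20) and (21) yield, each up to $O(n\log L)$,
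$$H(M)\le\sum_i\big[\mathbb E[k_1(A_i)]L-H(Y_{1,i}'|W_i,S_i)\big],\tag{22}$$
$$H(M_2)\le\sum_i\big[H(Y_{1,i}'|U_i,S_i)-H(Y_{2,i}'|U_i,S_i)+z_i\big],\tag{23}$$
$$H(M_2)\le\sum_i\big[\mathbb E[k_1(A_i)]L-H(Y_{2,i}'|E_i,S_i)+z_i\big].\tag{24}$$

**Step 5: One channel use.** Fix $i$, condition on $A_i=a$, and drop the index $i$ and the primes. The state matrices remain marginally standard Gaussian. Write $\lesssim$ for an inequality up to $O(\log L+\iota)$, with $\iota$ evaluated under this conditioning. We find an admissible pair for which the summands of (22), (23), and (24) are $\lesssim f_1L$, $f_2L$, and $f_3L$, respectively.

Suppose Lemma 2 is applied with $n=1$ and $G=S_2$, conditionally on some variable $O$, on $S_1$, and on a cell of $S_2$. Let $\eta$ be the resulting conditional entropy of the box, and let $\bar t,\bar u$ be the mean scales. Let $T$ have $\rho$ rows and be either $S_1$ or an independent standard Gaussian matrix. Describing the box first and then using Lemma 3 gives
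$$H(Y_2,\lfloor TX\rfloor|O,S,T)\lesssim\eta+k_2\bar u+\min\{\rho,m-k_2\}\bar t,\tag{25}$$
$$H(Y_2|Y_1,O,S)\lesssim\eta+\nu_2\bar u,\tag{26}$$
$$H(Y_1|O,S)\lesssim\eta+k_1\bar u+\nu_1(\bar t-\bar u).\tag{27}$$
For (25), $Y_2$ takes $O(2^{k_2u})$ values on the box, and once it is known Lemma 3 applies with $(p,q)=(0,t)$. For (26) and (27), it applies with $(p,q)=(0,u)$ and $(u,t)$, respectively.

*(a) The eavesdropper's past.* Take $O=E$, the cell $\tilde\Gamma_2$, and no Gaussian rows in Lemma 2. The pair $(X,E)$ is a function of $(\Pi,\tilde Z,\Sigma)$, so (15) bounds the $\kappa$ term by $O(1)+\iota$. Put $\lambda=\beta_2+\bar u/L$. Then $\lambda\in[\beta_2,1]$ and $\bar t\le\lambda L+1$. Lemma 2 says that $\eta+k_2\bar u\lesssim H(Y_2|E,S)$. With (25) and (26), this gives
$$k_2(\lambda-\beta_2)L\lesssim H(Y_2|E,S),\tag{28}$$
$$H(\lfloor TX\rfloor|Y_2,E,S,T)\lesssim\min\{\rho,m-k_2\}\lambda L,\tag{29}$$
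$$(k_2-\nu_2)(\lambda-\beta_2)L\lesssim I(Y_1;Y_2|E,S).\tag{30}$$

*(b) The receiver's past.* Repeat (a) with the links exchanged and $O=W$. We obtain $\lambda_1\ge\beta_1$ with
$$k_1(\lambda_1-\beta_1)L\lesssim H(Y_1|W,S),\qquad H(Y_2|Y_1,W,S)\lesssim\nu_2\lambda_1L.\tag{31}$$
The conditioning in $z$ determines $(Y_1,W,S)$, so $z\lesssim\nu_2\lambda_1L$. It also determines $B^*$, on which the rescaled input varies by $O(2^{\alpha_1L})$. Lemma 3 therefore gives $z\lesssim\nu_2\alpha_1L$. Put
$$\sigma_0=\min\{\alpha_1,\lambda_1\},\qquad \sigma=\min\{\sigma_0,\lambda-\beta_2\}.$$
Then $(\lambda,\sigma)$ is admissible, and
$$z\lesssim\nu_2\sigma_0L,\qquad z\le H(Y_2|Y_1,U,S)\le H(Y_2|Y_1,E,S).\tag{32}$$
By (31), the summand of (22) is $\lesssim f_1L$. The summand of (24) is $\lesssim f_3L$: combine (32) with (28) if $\sigma=\sigma_0$, and with (30) otherwise.

*(c) The summand of (23).* Call it $\Delta$. By (32) and (29),
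$$\Delta\le H(Y_1|Y_2,U,S)\le H(Y_1|Y_2,E,S)\lesssim\nu_1\lambda L.\tag{33}$$
Now apply Lemma 2 with $O=U$, the cell $\Gamma_2$, and an independent Gaussian matrix $T$ with $\rho=[k_1-k_2]^+$ rows. The pair $(X,U)$ is a function of $\Psi$ and the state matrices of the other channel uses. So the $\kappa$ term is $O(1)$ by (16). For the new values of $\eta,\bar t,\bar u$, we have
$$\eta+k_2\bar u+\rho\bar t\lesssim H(Y_2,\lfloor TX\rfloor|U,S,T),\qquad \bar t-\bar u\le\alpha_2L+1.\tag{34}$$

Suppose $k_1\ge k_2$, so that $\mu=\nu_2=\nu_1-\rho$. By (27), (34), and (29),
$$H(Y_1|U,S)-H(Y_2|U,S)\lesssim\mu(\bar t-\bar u)+H(\lfloor TX\rfloor|Y_2,E,S,T)\lesssim(\mu\alpha_2+\rho\lambda)L.$$
We add $z\lesssim\mu\sigma_0L$.

Suppose instead $k_1<k_2$, so that $\rho=0$ and $\mu=\nu_1<\nu_2$. Put $\theta=\nu_1/\nu_2$. Averaging the first two bounds on $z$ in (32) with weights $\theta$ and $1-\theta$ gives
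$$\Delta\lesssim\mu\sigma_0L+\theta H(Y_1|U,S)+(1-\theta)H(Y_1,Y_2|U,S)-H(Y_2|U,S).$$
By (2), $\theta k_1+(1-\theta)(k_2+\nu_1)=k_2$. Hence (27), (25) with $T=S_1$, and (34) show that the last three terms together are $\lesssim\nu_1(\bar t-\bar u)\lesssim\mu\alpha_2L$.

In both cases,
$$\Delta\lesssim\big([k_1-k_2]^+\lambda+\mu(\sigma_0+\alpha_2)\big)L.$$
With (33) and (2), this gives $\Delta\lesssim(\nu_1\lambda-\mu[\lambda-\sigma_0-\alpha_2]^+)L$. Since $\alpha_2\ge\beta_2$, replacing $\sigma_0$ by $\sigma$ does not change this expression. Thus $\Delta\lesssim f_2L$.

**Step 6: Averaging.** Let $P_A(a)=\frac1n\sum_i\Pr[A_i=a]$. For each action, average the pairs from Step 5 with weights proportional to $\Pr[A_i=a]$. The admissible set is convex and each $f_j$ is concave. The errors sum to $O(n\log L)$. Hence
$$R_1+R_2\le\mathbb E[f_1]L+O(\log L),\qquad R_2\le\min\{\mathbb E[f_2],\mathbb E[f_3]\}L+O(\log L),$$
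and $\mathbb E[d_j(A)]\le D_j+\delta$. If $\mathbb E[f_3]<0$, then $R_2=O(\log L)$, and we use the pairs $(\beta_2,0)$ instead. Since $\mathcal D$ is closed, letting $\delta\to0$ proves part 2. ∎

## Appendix D: Proofs of Corollary 1 and Lemma 1

*Corollary 1, part 1.* Here $\nu_1=\nu_2=\mu=1$. A value $r\in[0,1]$ is feasible exactly when some admissible pair satisfies $\lambda\ge r$ and
$$\max\{r-\alpha_2,\ r+\lambda-1-\beta_2\}\le\sigma\le\min\{\alpha_1,\ 1+\beta_1-r\}.$$
Comparing the lower and upper bounds gives the last four terms of (1). Conversely, (1) is at least $\beta_2$. For $r$ equal to (1), take $\lambda=r$ and $\sigma=\max\{0,r-\alpha_2,2r-1-\beta_2\}$.

*Part 2.* Here $\sigma=0$, $f_2=\nu_1\min\{\lambda,\alpha_2\}$, and $f_3=k_1-k_2(\lambda-\beta_2)\le f_1$. The optimum is at $\lambda=\min\{\alpha_2,(k_1+k_2\beta_2)/k\}$.

*Part 3.* If $\nu_1=0$, then $f_2=0$ and every entry is zero. Otherwise, the four rows follow as below.

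- For $(0,0)$, we have $\sigma=0$ and $f_2=[k_1-k_2]^+\lambda$. Take $\lambda=1$ if $k_1\ge k_2$, and $\lambda=0$ otherwise.
- For $(1,1)$, the pair $\lambda=k_1k/(\nu_1k+k_1k_2)$, $\sigma=k_2\lambda/k$ makes the three $f_j$ equal. It is optimal because $\frac{\nu_2}{k_1}f_1+\frac{k_2}{\nu_1}f_2+f_3$ is constant.
- For $(1,0)$, we have $f_1=k_1(1-\sigma)$ and $f_2\le[k_1-k_2]^++\mu\sigma$. Equating these expressions gives the stated value. It is attained with $\lambda=1$ if $k_1\ge k_2$, and with $\lambda=\sigma$ otherwise.
- For $(0,1)$, we have $f_2=\nu_1\lambda$ and $f_3=k_1-k_2\lambda$, which meet at $\lambda=k_1/k$. ∎

*Lemma 1.* Let the narrow beam have probability $p\le D_1$. For it, $(f_1,f_2,f_3)=(1,\lambda,1-\lambda)$. For the wide beam, $\lambda=\sigma=0$ maximizes all three functions and gives $(2,0,2)$. Therefore
$$r^*=\max_{p\le D_1}\ \max_{\lambda\in[0,1]}\min\{p\lambda,\ 2-p-p\lambda\}=\max_{p\le D_1}\min\{p,\ 1-p/2\}=\min\{D_1,\ 2/3\}.$$
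∎
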